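# From N pursuers and N evaders to two opponent masses: the kinetic limit and its noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a zero-sum game between $N$ pursuers and $N$ evaders on the torus $\mathbb T^d$, $d\ge2$. The agents start independently from smooth positive densities, have bounded velocities and diffusivity $\sigma_N\to\sigma_\infty\in[0,1]$, and observe each other at all times. Capture occurs on contact, and the payoff is a weighted fraction of survivors. In the Smoluchowski scaling of the capture radius, we prove that if $N\sigma_N^d\to\infty$, then the values converge to the value of a differential game between two masses. The masses obey Fokker–Planck equations, or continuity equations if $\sigma_\infty=0$, and the evading mass is removed at a rate proportional to its overlap with the pursuing one. Strategies in which no agent observes any other are asymptotically optimal against fully informed opponents. The condition $N\sigma_N^d\to\infty$ is necessary for the convergence to hold for all speeds. If $N\sigma_N^d\to0$, faster pursuers capture all but a vanishing fraction of the evaders.

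**2020 Mathematics Subject Classification.** Primary: 49N70; Secondary: 49N75; 49N80; 60K35; 35Q84.

## 1. Introduction

Bagagiolo, Capuani and Marzufero have introduced pursuit-evasion games in which one player [1] or both players [2] are masses, transported by velocity fields of their choice. They work with densities, which allows local costs such as the overlap $\int m^Xm^Y$ of a population of lions with a population of antelopes. In the last section of [2] they observe that the model is centralized, because the fields do not come from decisions of the single agents. As a first remedy they propose adding noise to the agents, and they ask about the vanishing viscosity limit.

This raises a basic question: does a game between two masses describe a game between individual pursuers and evaders? An antelope can dodge the nearest lion, and a lion can chase one chosen antelope. Neither move is visible in the densities, and either might change the payoff at leading order.

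We answer the question for capture on contact. There are $N$ pursuers and $N$ evaders on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\geq 2$, moving by
$$dX^j_t=\alpha^j_t\,dt+\sqrt{2\sigma_N}\,dW^j_t,\qquad dY^i_t=\beta^i_t\,dt+\sqrt{2\sigma_N}\,dB^i_t,\qquad |\alpha^j|\le M^X,\quad|\beta^i|\le M^Y. \tag{1}$$
Each team knows the whole past of all the agents. An evader is captured when it comes within distance $\varepsilon_N$ of a pursuer. For $0<\varepsilon_N<\sigma_N\le1$, and with $\omega_d=|S^{d-1}|$, we put
$$\kappa_N=\frac{2\sigma_NN}{G(\varepsilon_N)},\qquad G(r)=\int_r^{\sigma_N}\frac{ds}{\omega_ds^{d-1}}. \tag{2}$$
This is Smoluchowski's rate. When $\varepsilon_N\ll\sigma_N$, it is asymptotic to $8\pi\sigma_N\varepsilon_NN$ for $d=3$. For $d=2$ it equals $4\pi\sigma_NN/\log(\sigma_N/\varepsilon_N)$. We assume $\kappa_N\to\kappa\in\,]0,\infty[$ and $\sigma_N\to\sigma_\infty$.

The candidate limit is the following game between two masses, with $\sigma=\sigma_\infty$:
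$$\begin{cases}m^X_t-\sigma\Delta m^X+\operatorname{div}(a\,m^X)=0,& |a|\le M^X,\\ m^Y_t-\sigma\Delta m^Y+\operatorname{div}(b\,m^Y)=-\kappa\, m^Xm^Y,&|b|\le M^Y.\end{cases} \tag{3}$$
Population $X$ minimizes $\int g\,m^Y(T)$ and population $Y$ maximizes it. For $g\equiv1$ this payoff is $1-\kappa\int_0^T\!\int m^Xm^Y$, a running version of the overlap cost of [2].

For positive speeds, smooth positive $g$, and independent initial positions with smooth positive densities, we prove the following.

- The game (3) has a value $V^\sigma>0$, which is continuous in $\sigma\in[0,1]$. In particular, the vanishing viscosity limit holds (Theorem 2.1).
- If $N\sigma_N^d\to\infty$, the values of the game (1) converge to $V^{\sigma_\infty}$. Each team can guarantee this value, up to any error, by a strategy in which no agent observes any other (Theorem 3.1).
- If $N\sigma_N^d\to0$ and $M^X>M^Y$, the values converge to zero. If $N\sigma_N^d$ is merely bounded along a subsequence, convergence to $V^{\sigma_\infty}$ fails for large $M^X$ (Theorem 3.2).

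Thus the masses describe the agents, for all speeds, exactly when $\sigma_N\gg N^{-1/d}$. Heuristically, noise dominates steering below the length $\sigma_N$, and this length must exceed the distance between neighbours.

Mean field limits of zero-sum games, such as those of [7], are known with rates and with degenerate noise when the data are Lipschitz in a Wasserstein distance [4]. A joint limit of many players and vanishing noise is obtained in [6] under monotonicity assumptions. For mean field games, Cardaliaguet [3] treats smoothed couplings that become local sufficiently slowly. These results do not cover contact. Here $N\varepsilon_N^d\to0$ in the regime of Theorem 3.1, so a typical evader has no pursuer in range, and the limiting coefficient is a capacity rather than the integral of a kernel.

Without controls, kinetic limits of this type go back to Lang and Nguyen [15], Sznitman [20], and Hammond and Rezakhanlou [12]. A single informed prey among uncontrolled predators is studied, in other regimes, in [17, 19]. We know of no earlier kinetic limit in which the particles are controlled by adversaries.

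Several of our tools are classical. The convexity behind Theorem 2.1 is familiar from search games [8], and we combine it with Fleming's logarithmic transformation [11]. The corrector of Section 4.3 is of the kind used by Cioranescu and Murat [5].

The main difficulty is that the pursuers may concentrate, and may react to every capture. Their density is therefore neither regular nor independent of the survivors. We represent it by a small random sample of pursuers, in the spirit of Maurey's empirical method [18], and we remove the controls of the sample by Girsanov's theorem. The sample must have $K\gg\sigma_N^{1-d}$ members. The cost $K/\sigma_N$ of removing their controls must be $o(N)$. These two requirements are compatible precisely when $N\sigma_N^d\to\infty$.

The paper is organized as follows. Section 2 treats the masses. Section 3 defines the game between the agents and states the main theorems. Section 4 contains the estimates, and Section 5 proves the kinetic limit. Section 6 proves that the threshold is sharp, and Section 7 gives an example and some open questions.

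## 2. On the game between the masses: value and vanishing viscosity

Throughout the paper we make the following assumption.

**(H)** $d\ge2$ and $T,\kappa,M^X,M^Y>0$. The initial data $\bar m^X,\bar m^Y$ are smooth, strictly positive probability densities on $\mathbb T^d$. The function $g$ is smooth and $0<g\le1$.

We write $\iint$ for integrals over $[0,T]\times\mathbb T^d$, and $|z|$ for the distance from $z\in\mathbb T^d$ to the origin.

### 2.1 The controlled equations and the value

A Borel function of $(t,x)$ is *regular* if it is smooth in $x$ and bounded together with each of its spatial derivatives. Consider
$$p_t-\sigma\Delta p+\operatorname{div}(vp)=0. \tag{4}$$
If $v$ is regular and the initial datum is smooth and positive, then $p$ is regular, Lipschitz in $t$ and bounded away from zero, uniformly in $\sigma\in[0,1]$. It varies continuously in the uniform norm when $\sigma$ varies, and when $v$ is multiplied by a scalar.

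Let $\mathcal A$ and $\mathcal B$ be the sets of regular fields bounded by $M^X$ and $M^Y$. In contrast with [2], we impose no common bound on the derivatives, since the agents are subject to none. For $a\in\mathcal A$ and $b\in\mathcal B$, solve (3) with data $\bar m^X,\bar m^Y$ and set
$$J^\sigma(a,b)=\int g\,m^Y(T).$$

A *$\sigma$-flow* is a pair $(p,v)$ solving (4) in distributions, where $p$ is a weakly continuous curve of probability measures and $v$ is bounded and Borel. Let $\mathcal M^\sigma$ be the set of curves $m$ starting at $\bar m^X$ that belong to a $\sigma$-flow with $|v|\le M^X$. In terms of the flux $vm$, the equation is linear and the constraint is convex and weakly closed. Hence $\mathcal M^\sigma$ is convex, and $\{(\sigma,m):\sigma\in[0,1],\ m\in\mathcal M^\sigma\}$ is compact by the Arzelà–Ascoli theorem.

With $H$ denoting relative entropy, define
$$\mathcal E^\sigma(p,v)=\int\log g\,dp(T)-H(p(0)\,|\,\bar m^Y)-\frac1{4\sigma}\iint(|v|-M^Y)_+^2\,dp .$$
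For $\sigma=0$ we require $|v|\le M^Y$ and omit the last term. Let $\mathcal R^\sigma$ be the set of such flows with $v$ regular and $p(0)$ smooth and positive.

In the variables $(p,vp)$, the set $\mathcal R^\sigma$ is convex and $\mathcal E^\sigma$ is concave. Fan's minimax theorem [10] applies to a function that is convex and continuous in one variable, ranging over a compact convex set, and concave in the other. We may therefore define $V^\sigma$ by
$$\log V^\sigma=\min_{m\in\mathcal M^\sigma}\sup_{\mathcal R^\sigma}\Big\{\mathcal E^\sigma(p,v)-\kappa\iint p\,dm\Big\}=\sup_{\mathcal R^\sigma}\min_{m\in\mathcal M^\sigma}\Big\{\mathcal E^\sigma(p,v)-\kappa\iint p\,dm\Big\}. \tag{5}$$
Taking $p\equiv1$ and $v=0$ gives a lower bound independent of $\sigma$ and of the speeds:
$$1\geq V^\sigma\ge\exp\Big(\int\log(g\,\bar m^Y)\,dx-\kappa T\Big)>0. \tag{6}$$

**Theorem 2.1.** *Assume (H). For every $\sigma\in[0,1]$,*
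$$\inf_{a\in\mathcal A}\sup_{b\in\mathcal B}J^\sigma(a,b)=\sup_{b\in\mathcal B}\inf_{a\in\mathcal A}J^\sigma(a,b)=V^\sigma .$$
*The lower and upper values in non-anticipating strategies, defined as in [2, 9], also equal $V^\sigma$. The map $\sigma\mapsto V^\sigma$ is continuous on $[0,1]$.*

The proof uses three lemmas, which we will need again in Section 5.

### 2.2 Almost optimal fields

For a diffusivity $s$, a bounded field $b$ and a bounded function $h\ge0$, let $u$ solve
$$u_t+s\Delta u+b\cdot\nabla u=hu,\qquad u(T)=g. \tag{7}$$
For $s>0$ the solution lies in $W^{1,2}_q$ for every finite $q$ [14], and Itô's formula applies to it [13]. For $s=0$ we only use regular $b$ and $h$. Set
$$\mathcal S^s(b,h)=\int u(0)\,\bar m^Y=\mathbb E\Big[g(Y_T)\,e^{-\int_0^Th(t,Y_t)dt}\Big],$$
where $Y$ has drift $b$, diffusivity $s$ and initial law $\bar m^Y$. By duality, $J^s(a,b)=\mathcal S^s(b,\kappa m^X)$.

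**Lemma 1.** *Let $s>0$ and let $(p,v)$ be an $s$-flow with bounded initial density. Then*
$$\log\mathcal S^s(b,h)\ge\int\log g\,dp(T)-H(p(0)|\bar m^Y)-\iint\Big(h+\frac{|v-b|^2}{4s}\Big)dp.$$
*Equality holds if $v=b+2s\nabla\log u$ and $p(0)$ is proportional to $u(0)\bar m^Y$. For $s=0$ and $v=b$, the inequality holds without the quadratic term.*

*Proof.* By (4) and (7),
$$\frac d{dt}\int\log u\,dp=\int\big(h-s|\nabla\log u|^2+(v-b)\cdot\nabla\log u\big)dp\le\int\Big(h+\frac{|v-b|^2}{4s}\Big)dp.$$
Integrate in time and use Jensen's inequality in the form
$$\int\log u(0)\,dp(0)-H(p(0)|\bar m^Y)\le\log\int u(0)\bar m^Y.$$
Both inequalities are equalities in the stated case. ∎

For Lipschitz $h\geq0$, let $U[s,h](t,y)$ be the supremum of $\mathbb E[g(Y_T)\exp(-\int_t^Th(r,Y_r)dr)]$ over adapted velocities bounded by $M^Y$, where $Y_t=y$ and $Y$ has diffusivity $s$. Comparing trajectories with the same control shows that $U$ is Lipschitz in $y$ and bounded away from zero, uniformly in $s$. It also shows that $U$ is continuous in $(s,h)$ for the uniform norm. For $s>0$, $U$ is the classical solution of
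$$U_t+s\Delta U+M^Y|\nabla U|=hU,\qquad U(T)=g. \tag{8}$$

**Lemma 2.** *Given $\sigma\in[0,1]$ and $\eta>0$, there is $a\in\mathcal A$ with $\|a\|_\infty<M^X$ such that, for all $s\in[0,1]$ close to $\sigma$,*
$$\int U[s,\kappa m^{X,s}](0)\,\bar m^Y\le V^\sigma+\eta .$$
*Here $m^{X,s}$ is the pursuers' density with field $a$ and diffusivity $s$.*

*Proof.* Let $m^*$ be a minimizer in (5), with field $a^*$. Let $\gamma$ be the heat kernel of $\mathbb T^d$ at a small time. We write $\omega$ for quantities that tend to zero with that time. Put $h=\kappa\,\gamma*m^*$.

If $(p,v)$ is a $\sigma$-flow with finite $\mathcal E^\sigma$, then $(\gamma*p,\ \gamma*(vp)/\gamma*p)$ belongs to $\mathcal R^\sigma$. This operation lowers $\mathcal E^\sigma$ by at most $\omega$, by Jensen's inequality and the uniform continuity of $\log g$ and $\log\bar m^Y$. Hence, for all such flows,
$$\mathcal E^\sigma(p,v)-\iint h\,dp\le\log V^\sigma+\omega. \tag{9}$$

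For $s>0$, apply the equality case of Lemma 1 to $U=U[s,h]$, with $b=M^Y\nabla U/|\nabla U|$ and $b=0$ where $\nabla U=0$. Since $|v-b|\ge(|v|-M^Y)_+$, we obtain an $s$-flow with
$$\log\int U[s,h](0)\,\bar m^Y\le\mathcal E^s(p,v)-\iint h\,dp,\qquad|v|\le M^Y+Cs.$$
Such a flow also exists for $s=0$. To see this, drop the quadratic term and take a weak limit of $(p,vp)$ as $s\to0$, noting that the initial densities converge uniformly. Thus (9) gives $\int U[\sigma,h](0)\bar m^Y\le e^\omega V^\sigma$.

The field $a=\gamma*(a^*m^*)/\gamma*m^*$ belongs to $\mathcal A$, and $\gamma*m^*$ solves (4) with this field. Since $\bar m^X\ge(1-\omega)\gamma*\bar m^X$, comparison gives $\kappa m^{X,\sigma}\ge(1-\omega)h$. By Jensen's inequality and $g\le1$,
$$\int U[\sigma,\kappa m^{X,\sigma}](0)\,\bar m^Y\le(e^\omega V^\sigma)^{1-\omega}.$$
Choose $\omega$ small, multiply $a$ by a number slightly less than one, and use continuity in $s$. ∎

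**Lemma 3.** *Given $\sigma\in[0,1]$ and $\eta>0$, there is $b\in\mathcal B$ with $\|b\|_\infty<M^Y$ and the following property. For all $s\in[0,1]$ close to $\sigma$ there are a number $c^s$ and a function $p^s\ge0$, bounded and Lipschitz uniformly in $s$, such that*
$$\log\mathcal S^s(b,h)\ge c^s-\iint h\,p^s\quad\text{for all }h,\qquad c^s-\kappa\iint p^s\,dm\ge\log V^\sigma-\eta\quad\text{for all }m\in\mathcal M^s.$$

*Proof.* Take $(p,v)\in\mathcal R^\sigma$ within $\eta/3$ of the last supremum in (5).

If $\sigma=0$, multiply $v$ by a number slightly less than one, keep $p(0)$, and put $b=v$. This loses less than $\eta/3$.

If $\sigma>0$, project $v$ onto the ball of radius $M^Y$, mollify in space and shrink slightly. This gives $b\in\mathcal B$ with $\|b\|_\infty<M^Y$ and $|v-b|^2\le(|v|-M^Y)_+^2+\sigma\eta/T$.

Let $p^s$ solve (4) with diffusivity $s$, field $v$ and datum $p(0)$. Put
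$$c^s=\int p^s(T)\log g-H(p(0)|\bar m^Y)-\iint\frac{|v-b|^2}{4s}\,p^s,$$
omitting the last term if $\sigma=0$. The first inequality is Lemma 1. The second holds strictly at $s=\sigma$. It persists for nearby $s$, by the continuity of $(c^s,p^s)$ and the compactness noted in Section 2.1. ∎

*Proof (of Theorem 2.1).* For $s$ close to $\sigma$, the fields of Lemmas 2 and 3 satisfy
$$\sup_{b'\in\mathcal B}J^s(a,b')\le V^\sigma+\eta,\qquad\inf_{a'\in\mathcal A}J^s(a',b)\ge e^{-\eta}V^\sigma .$$
Taking $s=\sigma$ proves the equalities. The same inequalities then give $e^{-\eta}V^\sigma\le V^s\le V^\sigma+\eta$, which is the continuity. Constant strategies are non-anticipating, so both values in non-anticipating strategies lie between the sup-inf and the inf-sup. ∎

## 3. The differential game between the agents

Under a reference probability, the $2N$ agents are independent Brownian motions with generator $\sigma_N\Delta$. The pursuers have initial law $\bar m^X$ and the evaders have initial law $\bar m^Y$. Each agent also has an independent label, uniform in $[0,1]$. The labels affect neither the dynamics nor the payoff, and both teams know all of them. Let $\mathcal F_t$ be generated by the labels and by all trajectories up to time $t$.

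A *strategy* of the pursuers is a progressively measurable process $\alpha=(\alpha^1,\dots,\alpha^N)$ with $|\alpha^j|\le M^X$. Strategies $\beta$ of the evaders are defined in the same way, with $M^Y$. Girsanov's theorem associates with each pair a probability $Q$ under which (1) holds with independent Brownian motions. Set
$$\tau^i=\inf\{t:\min_j|Y^i_t-X^j_t|\le\varepsilon_N\},\qquad J_N(\alpha,\beta)=\mathbb E_Q\,\frac1N\sum_{i=1}^N\mathbf 1_{\{\tau^i>T\}}\,g(Y^i_T).$$
Pursuers remain active after a capture. For convenience, captured evaders keep moving, but are no longer counted. The two values are
$$V_N^-=\sup_\beta\inf_\alpha J_N\ \le\ V_N^+=\inf_\alpha\sup_\beta J_N .$$

**Definition 1.** A strategy is *blind* if the velocity of each agent depends only on time, on its own current position and on its own label.

**Theorem 3.1.** *Assume (H), $\sigma_N\to\sigma_\infty\in[0,1]$, $\kappa_N\to\kappa$ and $N\sigma_N^d\to\infty$. Then*
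$$\lim_NV_N^-=\lim_NV_N^+=V^{\sigma_\infty}.$$
*Moreover, for every $\eta>0$ there are blind strategies $\alpha_N,\beta_N$ such that, for large $N$,*
$$\sup_\beta J_N(\alpha_N,\beta)\le V^{\sigma_\infty}+\eta,\qquad\inf_\alpha J_N(\alpha,\beta_N)\ge V^{\sigma_\infty}-\eta,$$
*where the supremum and the infimum are over all strategies.*

**Theorem 3.2.** *Assume (H), $\kappa_N\to\kappa$ and $M^X>M^Y$. Along any subsequence on which $N\sigma_N^d$ is bounded,*
$$\limsup V_N^+\le\frac{C}{(M^X-M^Y)^d}\,\limsup N\sigma_N^d .$$
*The constant $C$ depends only on the data in (H), and stays bounded as $M^X\to\infty$.*

*Consequently, if also $\sigma_N\to\sigma_\infty$, the convergence $V_N^\pm\to V^{\sigma_\infty}$ holds for all positive speeds if and only if $N\sigma_N^d\to\infty$.*

The blind strategies that we use follow a field with a small individual jitter. From its label, an agent generates independent vectors $e_{k,l}$, $k\ge1$, $l\ge0$, uniform in the unit ball. For $\theta>0$ it sets
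$$\Gamma_t=\frac\theta2\sum_{k\ge1}k^{-2}\int_0^te_{k,\lfloor r/(2^k\sigma_N)\rfloor}\,dr,\qquad\text{so that }|\dot\Gamma|\le\theta .$$
Given a regular field $v$, we say that a team *plays* $(v,\theta)$ if each of its agents $Z$ uses the velocity
$$v(t,Z_t-\Gamma_t)+\dot\Gamma_t. \tag{10}$$
Then $Z-\Gamma$ is a diffusion with drift $v$, independent of $\Gamma$. Whatever the opponents do, the agents of this team are independent and identically distributed. Their common density is bounded uniformly in $N$ and $\theta$.

## 4. On the distribution of the agents: estimates and technicalities

In Sections 4 and 5 we assume the hypotheses of Theorem 3.1 and write
$$\sigma=\sigma_N,\qquad\varepsilon=\varepsilon_N,\qquad n=N\sigma^d,\qquad V=V^{\sigma_\infty},\qquad M=M^X+M^Y.$$
Fix $\eta>0$, and take $a$ and $b$ from Lemmas 2 and 3, applied at $\sigma_\infty$. Then fix a small $\delta>0$ and put
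$$\theta=\delta^4,\qquad\ell=\theta\sigma.$$
For small $\delta$, the strategies $(a,\theta)$ and $(b,\theta)$ respect the speed limits.

Constants $C,c$ may depend on the data and on $\eta$. They do not depend on $N$, on $\delta$ or on the strategies. Constants $C_\delta,c_\delta$ may also depend on $\delta$. The symbol $o(1)$ refers to $N\to\infty$ with $\delta$ fixed, uniformly in the strategies and in the agents. All statements are for $N$ large, depending on $\delta$.

We continue the motion up to time $T+1$. After time $T$, a team using (10) does so with $v=0$, and all other velocities are zero.

Suppose that $Q'$ is obtained from $Q$ by setting to zero the velocities of $k$ given agents. Then $dQ/dQ'$ has second moment at most $e^{Ck/\sigma}$ under $Q'$. Hence every event $A$ satisfies
$$Q(A)\le e^{Ck/\sigma}\,Q'(A)^{1/2}. \tag{11}$$

### 4.1 Local estimates for arbitrary strategies

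Let $\varphi(z)=\sigma^{-d}e^{-|z|/\sigma}$. Then $\int\varphi\le C$ and $\varphi(z+z')\ge e^{-|z'|/\sigma}\varphi(z)$. For an agent $Z$ with opponents $Z^1,\dots,Z^N$, define the local density of opponents by
$$\mu_t=\frac1N\sum_j\varphi(Z_t-Z^j_t).$$
For $t<0$ we set $\mu_t=1$ and let $\mathcal F_t$ be trivial. We abbreviate $\mu_t^-=\mu_{t-\sigma}$ and $\mathbb E_t^-=\mathbb E[\,\cdot\,|\mathcal F_{t-\sigma}]$.

**Lemma 4.** *Let $f,f'\ge0$ be supported in $\{|z|\le\sigma\}$. For all strategies and all $t\in[0,T]$,*
$$\mathbb E^-_t\sum_jf(Z_t-Z_t^j)\le CN\|f\|_1\,\mu^-_t,\qquad\mathbb E^-_t\sum_{j\ne k}f(Z_t-Z^j_t)f'(Z_t-Z^k_t)\le CN^2\|f\|_1\|f'\|_1(\mu^-_t)^2. \tag{12}$$
*For every stopping time $\zeta\le T$,*
$$\sigma\mu_\zeta\le C\,\mathbb E\Big[\int_\zeta^{\zeta+\sigma}\mu_t\,dt\,\Big|\,\mathcal F_\zeta\Big]. \tag{13}$$

*Proof.* Lift three agents to $\mathbb R^{3d}$ and divide both space and time by $\sigma$. The resulting process has diffusivity one and bounded drift. Let $q_s$ be the conditional law of its increment over a time $s\le1$, and let $\gamma_s$ be the heat kernel. Itô's formula and $|\nabla\gamma_s|\le Cs^{-1/2}\gamma_{2s}$ give
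$$q_s\le C\gamma_{2s}+C\int_0^s(s-r)^{-1/2}\,\gamma_{2(s-r)}*q_r\,dr .$$
Iterating, and using the semigroup property, gives $q_s\le C\gamma_{2s}$.

If $t<\sigma$, it follows that the joint density of the three agents is bounded, because their initial density is. This proves (12) in that case.

If $t\ge\sigma$, denote the positions at time $t-\sigma$ by $z_0,z_1,z_2$. The conditional density at $(y_0,y_1,y_2)$ is at most a product of Gaussians of width $C\sigma$, each bounded by $C\varphi(y_l-z_l)$. Integrating $f(y_0-y_1)$ in $y_1$ gives at most
$$C\|f\|_1\varphi(y_0-z_1)\le C\|f\|_1\,e^{|y_0-z_0|/\sigma}\varphi(z_0-z_1).$$
The same holds for $f'$ and $y_2$. The Gaussian in $y_0$ absorbs the exponential factors. Summing over the opponents gives (12).

Finally, the mean displacement of an agent in a time $r\le\sigma$ is at most $C\sigma$. Jensen's inequality then gives $\mathbb E[\mu_{\zeta+r}|\mathcal F_\zeta]\ge c\mu_\zeta$, and (13) follows. ∎

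### 4.2 A blind team seen by an informed opponent

Suppose that the team $Z^1,\dots,Z^N$ plays $(a,\theta)$ or $(b,\theta)$. Let $Z$ be an agent of the other team, whose strategy is arbitrary. For two paths $z,z'$ put
$$\xi(z,z')=\int_0^{T+1}\varphi(z_t-z'_t)\,dt.$$

**Lemma 5.** *For every fixed path $z$ and every integer $k\ge1$,*
$$\mathbb E\,\xi(z,Z^1)^k\le C\,k!\,(C_\delta\sigma^{1-d})^{k-1}. \tag{14}$$
*Let $\chi$ be a measurable functional with $0\le\chi\le C_\delta\,\xi$, and let $\bar\chi(z)=\mathbb E\chi(z,Z^1)$. Then, uniformly in $\chi$,*
$$\mathbb E\,\Big|\frac1N\sum_j\chi(Z,Z^j)-\bar\chi(Z)\Big|^2=o(1). \tag{15}$$

*Proof.* Let $\mathcal G_s$ be generated by $Z^1-\Gamma$ up to time $s$ and by the vectors $e_{k,l}$ with $l2^k\sigma\le s$. Suppose that $2^{k+1}\sigma\le r<2^{k+2}\sigma$, with $k\ge1$. Then $]s,s+r]$ contains a whole interval of level $k$. The contribution of that interval to $Z^1_{s+r}$ is uniform in a ball of radius $\theta k^{-2}2^{k-1}\sigma$. It is independent of $\mathcal G_s$ and of all other contributions. Hence
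$$\mathbb E[\varphi(z_{s+r}-Z^1_{s+r})\,|\,\mathcal G_s]\le C_\delta\,k^{2d}(2^k\sigma)^{-d}.$$
For $r<4\sigma$ we use $\varphi\le\sigma^{-d}$. Since $d\ge2$, summation gives
$$\mathbb E\Big[\int_s^{T+1}\varphi(z_t-Z^1_t)\,dt\,\Big|\,\mathcal G_s\Big]\le C_\delta\,\sigma^{1-d}\Big(1+\sum_{k\geq1}k^{2d}2^{k(1-d)}\Big)\le C_\delta\,\sigma^{1-d}. \tag{16}$$
Also $\mathbb E\xi(z,Z^1)\le C$, because $Z^1$ has bounded density. Now use Kac's moment argument: write $\xi^k$ as $k!$ times an integral over ordered times, and apply (16) successively to the last $k-1$ of them. This proves (14).

Let $Q'$ be obtained by setting the velocity of $Z$ to zero. Under $Q'$, the path $Z$ is independent of the i.i.d. paths $Z^j$, whose law is unchanged. Let $F$ be the difference in (15). Conditionally on $Z$, Bernstein's inequality and (14) give
$$Q'(|F|>x)\le2\exp\big(-c_\delta N\sigma^{d-1}\min(x,x^2)\big).$$
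Since $N\sigma^{d-1}=n/\sigma$, inequality (11) yields
$$Q(|F|>x)\le2\exp\Big(\frac{C-c_\delta\, n\min(x,x^2)}{\sigma}\Big).$$
As $n\to\infty$ and $\sigma\le1$, this implies (15). ∎

We record two consequences. First, taking $\chi=\xi$ gives $\mathbb E(\int_0^{T+1}\mu)^2\le C$. By (13) and Jensen's inequality,
$$\sigma\,\mathbb E\int_0^T\mu_t^2\,dt\le\frac C\sigma\,\mathbb E\int_0^T\Big(\int_t^{t+\sigma}\mu\Big)^2dt\le C\,\mathbb E\Big(\int_0^{T+1}\mu\Big)^2.$$
Using (13) once more, we find that every opponent of the blind team satisfies
$$\mathbb E\int_{-\sigma}^{T+1}\mu_t\,dt+\sigma\,\mathbb E\int_{-\sigma}^T\mu_t^2\,dt+\sigma\sup_{t\le T}\mathbb E\mu_t\le C. \tag{17}$$

Second, take $\chi=\xi\mathbf 1_{\{\xi>n^{1/4}\sigma^{1-d}\}}$. Then $\bar\chi\le C_\delta n^{-1/4}$ by (14), and so
$$\mathbb E\,\frac1N\sum_j\xi(Z,Z^j)\,\mathbf 1_{\{\xi(Z,Z^j)>n^{1/4}\sigma^{1-d}\}}=o(1). \tag{18}$$

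**Remark 1.** The jitter is needed only for (16), where it compensates for the recurrence of planar Brownian motion. Without jitter, (16) is trivial if $\sigma_\infty>0$. If $d\ge3$, it follows from Nash's bound $C(\sigma r)^{-d/2}$ on the transition density [16], which holds for drifts of bounded divergence. In these two cases the plain feedbacks $a(t,X^j_t)$ and $b(t,Y^i_t)$ suffice in Theorem 3.1.

### 4.3 A corrector for the captures

By (2), $G(\ell/2)/G(\varepsilon)\le C_\delta\sigma/n\to0$. In particular $\varepsilon<\ell/2$.

Fix a smooth radial probability density supported in $\{1/2\le|z|\le1\}$, and let $\rho$ be its rescaling to $\{\ell/2\le|z|\le\ell\}$. Then $\rho\le C\ell^{-d}$ and $\rho\le C_\delta\varphi$. Put $q(r)=\int_{|z|>r}\rho$ and
$$w(z)=\frac1{\tilde G}\int_{|z|}^\ell\frac{q(r)\,dr}{\omega_dr^{d-1}}\quad(\varepsilon\le|z|\le\ell),\qquad\tilde G=\int_\varepsilon^\ell\frac{q(r)\,dr}{\omega_dr^{d-1}}.$$
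Extend $w$ by $1$ for $|z|\le\varepsilon$ and by $0$ for $|z|\ge\ell$.

Since $0\le G(\varepsilon)-\tilde G\le G(\ell/2)$, the number $\tilde\kappa=2\sigma N/\tilde G$ tends to $\kappa$. Also $w\le G(\ell/2)/\tilde G=o(1)$ on the support of $\rho$. Computing in polar coordinates gives
$$2\sigma\Delta w=\frac{\tilde\kappa}N\rho\ \ \text{ for }|z|>\varepsilon,\qquad\|\nabla w\|_1\le\frac{C\theta}N,\qquad\|w\|_1\le\frac{C\theta^2\sigma}N,\qquad\sigma\|\nabla w\|_2^2\le\frac CN. \tag{19}$$

Fix an evader $Y$. A subscript $j$ will denote evaluation at $Y_t-X^j_t$. Define
$$\lambda=\frac{\tilde\kappa}N\sum_j\rho_j,\qquad S=\sum_jw_j,\qquad D=\sum_j|\nabla w_j|,\qquad\mathsf e=\frac{\tilde\kappa}N\sum_j\rho_jw_j+MD+\sigma\sum_{j\ne k}|\nabla w_j||\nabla w_k|.$$
By (12) and (19), for all strategies,
$$\begin{gathered}\mathbb E_t^-\lambda_t\le C\mu_t^-,\qquad\mathbb E_t^-D_t\le C\theta\mu_t^-,\qquad\mathbb E_t^-S_t\le C\theta^2\sigma\mu_t^-,\\ \mathbb E_t^-\mathsf e_t\le(C\theta+o(1))\mu_t^-+C\theta^2\sigma(\mu_t^-)^2,\qquad\sigma\,\mathbb E_t^-D_t^2\le C\mu_t^-+C\sigma(\mu_t^-)^2 .\end{gathered} \tag{20}$$
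The same bounds hold with the two teams exchanged.

Given a set $P$ of pursuers, let $\tau_P$ be the first contact of $Y$ with a member of $P$. Set
$$\Pi=\prod_{j\in P}(1-w_j),\qquad\lambda^P=\frac{\tilde\kappa}N\sum_{j\in P}\rho_j.$$
Then $\max(0,1-S)\le\Pi\le1$, and $\Pi=0$ at time $\tau_P$. We write $\Pi_{\hat\jmath}$ for the product with the factor $j$ omitted.

**Lemma 6.** *Let $h$ be bounded, and let $u\in W^{1,2}_q$ with $q>d+2$ and $0\le u\le1$. Put*
$$R_t=\int_0^t\big(\lambda^P_r-h(r,Y_r)\big)dr,\qquad\Phi_t=u(t,Y_t)\,e^{R_t}\,\Pi_t .$$
*Up to time $\tau_P$,*
$$\begin{aligned}d\Phi={}&e^R\big[\Pi\,(u_t+\sigma\Delta u+\beta\cdot\nabla u-hu)+\mathsf r\big]dt\\&+\sqrt{2\sigma}\,e^R\Big[\Pi\,\nabla u\cdot dB-u\sum_{j\in P}\Pi_{\hat\jmath}\nabla w_j\cdot(dB-dW^j)\Big],\end{aligned}$$
*where $|\mathsf r|\le\mathsf e+2\sigma\|\nabla u\|_\infty D$.*

*Proof.* By Itô's formula and (19), the drift of $\Pi$ is
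$$-\sum_{j\in P}\Pi_{\hat\jmath}\Big(\frac{\tilde\kappa}N\rho_j+(\beta-\alpha^j)\cdot\nabla w_j\Big)+\sigma\sum_{j\ne k\in P}\Pi_{\hat\jmath\hat k}\,\nabla w_j\cdot\nabla w_k .$$
Since $\Pi_{\hat\jmath}=\Pi+w_j\Pi_{\hat\jmath}$, this differs from $-\lambda^P\Pi$ by at most $\mathsf e$. The term $-\lambda^P\Pi$ cancels against the derivative of $e^R$. The covariation of $u(t,Y_t)$ and $\Pi$ has density at most $2\sigma|\nabla u|D$ in absolute value. ∎

## 5. The kinetic limit

### 5.1 Blind pursuers against informed evaders

**Proposition 1.** *If the pursuers play $(a,\theta)$, then $J_N\le V+\eta+C\delta+o(1)$ for every strategy of the evaders.*

*Proof.* Fix an evader $Y$. Apply Lemma 6 with all the pursuers, with $h=\kappa m^{X,\sigma}$ and with $u=U[\sigma,h]$. Then $\|\nabla u\|_\infty\le C$, and (8) gives $u_t+\sigma\Delta u+\beta\cdot\nabla u-hu\le0$.

Let $m$ be the density of one pursuer. It is an average of translates of $m^{X,\sigma}$ by vectors of length at most $T\theta$. Therefore $|\tilde\kappa\,\rho*m-h|\le C\theta+o(1)$.

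For each $t\le T$, apply (15) to $\chi(z,z')=\int_0^t\rho(z_r-z'_r)dr$. It shows that
$$\int_0^t\lambda_r\,dr-\tilde\kappa\int_0^t(\rho*m)(r,Y_r)\,dr\longrightarrow0\quad\text{in probability}.$$
The first integral is nondecreasing in $t$, and the second is uniformly Lipschitz in $t$. A finite grid of times thus makes the convergence uniform in $t$. Since $\theta=\delta^4$ and $\delta$ is small,
$$Q\Big(\sup_{t\le T}|R_t|\ge\delta\Big)=o(1).$$

Stop at $t_*=T\wedge\tau\wedge\inf\{t:|R_t|\ge\delta\}$. By Lemma 6, (20), (17) and Lemma 2,
$$\mathbb E\Phi_{t_*}\le\int u(0)\,\bar m^Y+C\,\mathbb E\int_0^T(\mathsf e+D)\,dt\le V+\eta+C\theta+o(1).$$
If $\tau>T$ and $\sup_{t\le T}|R_t|<\delta$, then $g(Y_T)\le e^\delta\Phi_{t_*}+S_T$. By (20) and (17), $\mathbb ES_T\le C\theta^2$. Since $\Phi\geq0$, we conclude that
$$\mathbb E[\mathbf 1_{\{\tau>T\}}g(Y_T)]\le V+\eta+C\delta+o(1).$$
Averaging over the evaders finishes the proof. ∎

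### 5.2 Blind evaders against informed pursuers

**Proposition 2.** *If the evaders play $(b,\theta)$, then $J_N\ge e^{-\eta}V-C\delta-o(1)$ for every strategy of the pursuers.*

*Proof.* Quantities attached to the evader $Y^i$ carry a superscript $i$. Put $K=\lceil n^{1/2}\sigma^{1-d}\rceil$, so that
$$K\sigma^{d-1}\ge n^{1/2},\qquad K/\sigma\le2Nn^{-1/2}. \tag{21}$$
Let $I$ be a uniformly chosen set of $K$ pursuers, independent of the game. Write $\langle F^i\rangle$ for the expectation of $\frac1N\sum_iF^i$ with respect to both $Q$ and $I$.

The sum of the local densities of all evaders equals the sum of the local densities of all pursuers. Applying (17) to each pursuer, we get
$$\Big\langle\int_{-\sigma}^{T+1}\mu^i_t\,dt\Big\rangle\le C. \tag{22}$$
Define the sampled capture rate, its truncation, and a stopping time by
$$\bar\lambda(t,y)=\frac{\tilde\kappa}K\sum_{j\in I}\rho(y-X^j_t),\qquad h=\min\Big(\bar\lambda,\frac1{\delta^3\sigma}\Big),\qquad\zeta^i=\inf\Big\{t\geq 0:\mu^i_t\ge\frac1{\delta\sigma}\Big\}.$$
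The event $\{t\le\zeta^i\}$ is contained in $\{\sigma\mu_t^{i,-}\le1/\delta\}$, which belongs to $\mathcal F_{t-\sigma}$. When we integrate (12) or (20) up to $\zeta^i$, we may therefore replace $\sigma(\mu^{i,-})^2$ by $\mu^{i,-}/\delta$.

*Step 1: the sample represents the pursuers.* Let
$$A^i=\{\zeta^i\le T\}\cup\Big\{\sup_{t\le T}\int_0^t\big(\lambda^i_r-h(r,Y^i_r)\big)dr\ge\delta\Big\}.$$
We claim that
$$\langle\mathbf 1_{A^i}\rangle\le C\delta+o(1). \tag{23}$$
By (13) and (22), $\langle\mathbf 1_{\{\zeta^i\le T\}}\rangle\le C\delta$.

For the truncation, note that $\bar\lambda-h\le\delta^3\sigma\bar\lambda^2$. A given pursuer belongs to $I$ with probability $K/N$, and a given pair with probability at most $K^2/N^2$. By (12), the average over $I$ of $\mathbb E_t^-\bar\lambda(t,Y^i_t)^2$ is at most
$$C(\mu_t^{i,-})^2+\frac{C\mu_t^{i,-}}{K\ell^d}.$$
By (21), $\sigma/(K\ell^d)\to0$. Hence
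$$\Big\langle\int_0^{T\wedge\zeta^i}(\bar\lambda-h)(t,Y_t^i)\,dt\Big\rangle\le C\delta^2+o(1).$$
So this integral exceeds $\delta/4$ with averaged probability at most $C\delta+o(1)$.

For the sampling error, freeze all the trajectories and fix $i$. Put
$$\chi_j(t)=\tilde\kappa\,\mathbf 1_{\{\xi(Y^i,X^j)\le n^{1/4}\sigma^{1-d}\}}\int_0^t\rho(Y^i_r-X^j_r)\,dr,\qquad F=\frac1N\sum_j\chi_j,\qquad F_I=\frac1K\sum_{j\in I}\chi_j.$$
These functions are continuous and nondecreasing, and $F_I(t)\le\int_0^t\bar\lambda(r,Y^i_r)dr$. Applying (18) to each pursuer gives
$$\Big\langle\sup_{t\le T}\Big(\int_0^t\lambda^i_r\,dr-F(t)\Big)\Big\rangle=o(1).$$
With respect to $I$, the variable $F_I(t)$ has mean $F(t)$. Its variance is at most
$$\frac1{KN}\sum_j\chi_j(T)^2\le C_\delta n^{-1/4}F(T).$$
Apply Chebyshev's inequality, at level $\delta/8$, at the times when $F$ first reaches a positive multiple of $\delta/8$. There are at most $8F(T)/\delta$ such times. By monotonicity, the probability with respect to $I$ that $\sup_{t\le T}(F-F_I)>\delta/4$ is at most
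$$\min\big(1,\ C_\delta n^{-1/4}F(T)^2\big)\le C_\delta n^{-1/8}F(T).$$
By (20) and (22), $\langle F(T)\rangle\le C$. Together these estimates prove (23).

*Step 2: removing the controls of the sample.* Fix $I$, and let $Q^I$ be obtained by setting to zero the velocities of the pursuers in $I$. Under $Q^I$ their paths $X^I$ are Brownian, and are independent of the other driving Brownian motions. We add the whole of $X^I$ to the filtration at time zero. The processes $B^i$ and $W^j$, $j\notin I$, remain independent Brownian motions in the enlarged filtration, and $h$ is now known at time zero. Given $X^I$, the evaders with their labels are i.i.d., with unchanged law.

Let $u^i$ solve (7) with diffusivity $\sigma$, potential $h$ and drift $b(t,y-\Gamma^i_t)+\dot\Gamma^i_t$. Then $0\le u^i\le1$. After dividing space and time by $\sigma$, the equation has diffusivity one, bounded drift, and right-hand side bounded by $\delta^{-3}$. The local $W^{1,2}_q$ estimates [14], with $q>d+2$, give
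$$\sigma\|\nabla u^i\|_\infty\le C\delta^{-3}.$$

Apply Lemma 6 under $Q^I$, in the enlarged filtration, with $u=u^i$ and with $P$ the complement of $I$. Stop at
$$t^i_*=T\wedge\tau^i_P\wedge\zeta^i\wedge\inf\{t:R^i_t\ge\delta\}.$$
Since $\lambda^{P,i}\le\lambda^i$, we have $t^i_*=T\wedge\tau^i_P$ outside $A^i$. Thus
$$0\le\Phi^i_{t^i_*}\le e^\delta\big(\mathbf 1_{\{\tau^i_P>T\}}g(Y^i_T)+\mathbf 1_{A^i}\big). \tag{24}$$
On the other hand,
$$\frac1N\sum_i\Phi^i_{t^i_*}\ge\frac1N\sum_iu^i(0,Y^i_0)-\mathcal D+\mathcal N_T. \tag{25}$$
Here $\mathcal N$ is a continuous $Q^I$-martingale starting at zero, and
$$\mathcal D=\frac1N\sum_i\Big(S^i_0+C\int_0^{T\wedge\zeta^i}(\mathsf e^i+\delta^{-3}D^i)\,dt\Big).$$
The quadratic variation of $\mathcal N$ is at most $C(\mathcal V_1+\mathcal V_2)/N$, where
$$\mathcal V_1=\frac1N\sum_i\int_0^T2\sigma|\nabla u^i(t,Y^i_t)|^2dt,$$
$$\mathcal V_2=\frac\sigma N\sum_i\int_0^{T\wedge\zeta^i}(D^i)^2dt+\frac\sigma N\sum_j\int_0^T\Big(\sum_i|\nabla w(Y^i_t-X^j_t)|\Big)^2dt .$$
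The measures $Q$ and $Q^I$ are equivalent, so (25) also holds $Q$-almost surely.

We estimate $\mathcal D$ and $\mathcal V_2$ directly under $Q$. Use (20) and (22) for the sums over evaders, and (20) and (17) for the sum over pursuers. This gives
$$\mathbb E_Q\mathcal D\le C\theta\delta^{-3}+o(1)=C\delta+o(1),\qquad\mathbb E_Q\mathcal V_2\le C/\delta. \tag{26}$$
In particular, $Q(\mathcal V_2>n^{1/4})=o(1)$.

*Step 3: exponential estimates under $Q^I$.* Given $X^I$, the variables $u^i(0,Y^i_0)$ are i.i.d. with values in $[0,1]$. Let $\bar u$ be their conditional mean. Hoeffding's inequality gives
$$Q^I\Big(\frac1N\sum_iu^i(0,Y_0^i)<\bar u-\delta\Big)\le e^{-2\delta^2N}.$$

The process $u^i(t,Y^i_t)^2$ takes values in $[0,1]$, and its drift is at least $2\sigma|\nabla u^i|^2$. So the conditional expectation at time $t$ of $\int_t^T2\sigma|\nabla u^i|^2$ is at most one. As in Lemma 5, each integral in $\mathcal V_1$ has $k$-th moment at most $k!$, given $X^I$. These integrals are conditionally independent. Markov's inequality for $e^{N\mathcal V_1/2}$ then gives
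$$Q^I(\mathcal V_1>3)\le(2e^{-3/2})^N.$$

The exponential inequality for continuous martingales gives
$$Q^I\big(\mathcal N_T<-\delta,\ \mathcal V_1\le3,\ \mathcal V_2\le n^{1/4}\big)\le\exp(-c\,\delta^2Nn^{-1/4}).$$

By (11) and (21), the union of these three events has $Q$-probability at most
$$2\exp\big(CNn^{-1/2}-c\,\delta^2Nn^{-1/4}\big)=o(1),$$
uniformly in $I$. Outside this union and the event $\{\mathcal V_2>n^{1/4}\}$, the left-hand side of (25) is at least $\bar u-2\delta-\mathcal D$. It is always nonnegative. Taking expectations and using (23), (24) and (26), we obtain
$$\big\langle\mathbf 1_{\{\tau^i_P>T\}}g(Y^i_T)\big\rangle\ge\langle\bar u\rangle-C\delta-o(1). \tag{27}$$

*Step 4: the sample captures few evaders.* Apply Itô's formula under $Q$ to $w(Y^i-X^j)$, up to the first contact of this pair. Summing over $j$ gives
$$\sum_jQ(X^j\text{ touches }Y^i\text{ by time }T)\le\mathbb E_Q\Big[S^i_0+\int_0^T(\lambda^i+MD^i)\,dt\Big].$$
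By (20) and (22), the average of the right-hand side over $i$ is at most $C$. Since $I$ is independent of the game,
$$\langle\mathbf 1_{\{\tau^i\le T<\tau^i_P\}}\rangle\le CK/N=o(1).$$
With (27), this shows that $J_N\ge\langle\bar u\rangle-C\delta-o(1)$.

*Step 5: return to the masses.* By the Feynman–Kac formula, $\bar u$ is the expectation, with $h$ frozen, of
$$g(\tilde Y_T+\Gamma_T)\exp\Big(-\int_0^Th(t,\tilde Y_t+\Gamma_t)\,dt\Big).$$
Here $\tilde Y$ is a diffusion with drift $b$ and initial law $\bar m^Y$, and $\Gamma$ is an independent jitter. Condition on $\Gamma$ and apply Lemma 3 to the potential $h(t,\cdot+\Gamma_t)$. We have $h\le\bar\lambda$, $|\Gamma_t|\le T\theta$ and $\ell\le\theta$, and both $p^\sigma$ and $\log g$ are Lipschitz. Therefore
$$\log\bar u\ge c^\sigma-\frac{\tilde\kappa}K\sum_{j\in I}\int_0^Tp^\sigma(t,X^j_t)\,dt-C\theta .$$
By Itô's formula, the curve $m(t)=\frac1N\sum_j\operatorname{Law}_Q(X^j_t)$ belongs to $\mathcal M^\sigma$. Averaging and using the second inequality of Lemma 3, we get
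$$\langle\log\bar u\rangle\ge c^\sigma-\tilde\kappa\iint p^\sigma dm-C\theta\ge\log V-\eta-C\theta-o(1).$$
Jensen's inequality gives $\langle\bar u\rangle\ge e^{-\eta}V-C\theta-o(1)$, which completes the proof. ∎

*Proof (of Theorem 3.1).* The strategies in Propositions 1 and 2 are blind, and they give
$$e^{-\eta}V-C\delta\le\liminf V_N^-\le\limsup V_N^+\le V+\eta+C\delta .$$
The constant $C$ does not depend on $\delta$. Choosing first $\eta$ and then $\delta$ small proves both assertions. ∎

## 6. The game below the threshold

*Proof (of Theorem 3.2).* We work along the given subsequence, on which $\sigma=\sigma_N\to0$. Put $c=M^X-M^Y$.

We first consider a single chase. Lift a pursuer and an evader to $\mathbb R^d$, and let the pursuer head straight for the evader at full speed. Contact of the lifts implies contact on the torus. Define $\psi=0$ on $[0,\varepsilon_N]$ and, for $r>\varepsilon_N$,
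$$\psi'(r)=\frac{r^{1-d}}{2\sigma}\int_0^\infty(r+s)^{d-1}e^{-cs/(2\sigma)}ds\le C_d\Big(\frac1c+\frac{\sigma^{d-1}}{c^dr^{d-1}}\Big).$$
Then
$$2\sigma\Big(\psi''+\frac{d-1}r\psi'\Big)-c\,\psi'=-1.$$
The radial component of the relative velocity is at most $-c$, and $\psi'\ge0$. By Itô's formula, the expected duration of a chase that starts at distance $r$, stopped at time $T$, is at most $\psi(r)$, whatever the evader does. Since $\sigma^{d-1}G(\varepsilon_N)=2N\sigma^d/\kappa_N$, we have
$$\psi(r)\le C_d(c^{-1}+c^{-d})\,r+C_d\,\frac{N\sigma^d}{\kappa_Nc^d}. \tag{28}$$

Now fix an integer $k>\max\bar m^Y/\min\bar m^X$. Divide the torus into cubes of diameter at most $r_0$. With probability tending to one, every cube initially contains at most $k$ times as many evaders as pursuers. On this event, assign each evader to a pursuer in its cube, with at most $k$ evaders per pursuer. Each pursuer chases its evaders one after another.

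Condition on the initial positions and fix a pursuer. Let $t_l$ be the minimum of $T$ and the end of its $l$-th chase, with $t_0=0$. At time $t_{l-1}$, the expected distance to the next target is at most
$$r_0+(M^X+M^Y)\,\mathbb Et_{l-1}+C_d\sqrt{\sigma T}.$$
By (28),
$$\mathbb Et_l\le L\,\mathbb Et_{l-1}+C_d(c^{-1}+c^{-d})(r_0+\sqrt{\sigma T})+C_d\frac{N\sigma^d}{\kappa_Nc^d},$$
where $L=1+C_d(c^{-1}+c^{-d})(M^X+M^Y)$.

If the $l$-th target survives, then $t_l=T$, which has probability at most $\mathbb Et_l/T$. Iterate the recursion, let $N\to\infty$, and then let $r_0\to0$. This gives
$$\limsup V_N^+\le\frac{C_d\,kL^k}{\kappa Tc^d}\,\limsup N\sigma_N^d .$$
The number $L$ stays bounded as $M^X\to\infty$, so the first assertion is proved.

If $N\sigma_N^d$ does not tend to infinity, it is bounded along a subsequence. For large $M^X$, the bound just obtained is smaller than the lower bound (6) for $V^{\sigma_\infty}$. The convergence then fails. The converse is Theorem 3.1. ∎

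## 7. An example and some open questions

Let lions and antelopes be uniformly distributed at time zero, and let $g\equiv1$. The field $a=0$ keeps $m^X\equiv1$, so $J^\sigma(0,b)=e^{-\kappa T}$ for every $b$. Together with (6), this gives $V^\sigma=e^{-\kappa T}$ for all $\sigma$ and all speeds. If $\kappa_N\to\kappa$, $\sigma_N\to\sigma_\infty$ and the lions are faster, Theorems 3.1 and 3.2 give
$$\lim_NV_N^\pm=\begin{cases}e^{-\kappa T}&\text{if }N\sigma_N^d\to\infty,\\[2pt]0&\text{if }N\sigma_N^d\to0.\end{cases}$$
Above the threshold, fully informed lions of any fixed speed do no better in the limit than lions that only diffuse. Below it, any advantage in speed lets them catch almost the whole herd in an arbitrarily short time.

Three questions remain open here. We have not identified the limit when $N\sigma_N^d$ tends to a positive constant. We have not treated pursuers that are no faster than the evaders below the threshold. Finally, our proof uses the convexity in (5), so it does not cover the general costs of [2]. For those costs blind strategies need not be optimal, and the limit would presumably have to be identified through the Isaacs equation.
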